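# A Short Proof of Support Recovery for Correlated Sources Using Positivity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pal and Vaidyanathan gave two guarantees for recovering the support of weakly correlated sources from the exact covariance matrix of an array. One concerns $\ell_0$ minimization under a Kruskal rank condition. The other concerns Orthogonal Matching Pursuit (OMP) with unit norm steering vectors under a cumulative coherence condition. We prove both from first principles. The new part is the proof for OMP. It replaces the exact recovery condition, a Neumann series and an eigenvalue bound for projected Gram matrices by a few scalar inequalities, which use the non negativity of the source powers and of the Khatri-Rao Gram matrix. It also gives a weaker sufficient condition, in which the minimum eigenvalue no longer appears. The $\ell_0$ guarantee takes one chain of inequalities, which is a known stability argument in compressed form.**

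***Keywords* — Support Recovery, Correlated Sources, Khatri-Rao Product, Cumulative Coherence, Orthogonal Matching Pursuit.**

## I. Introduction

Direction finding on a grid amounts to deciding which of $N$ candidate directions carry power. An array of $M<N$ sensors observes

$$\mathbf y=\mathbf A\mathbf x, \tag{1}$$

where the columns of $\mathbf A$ are steering vectors and the random vector $\mathbf x$ vanishes outside an unknown set $S$. For uncorrelated sources, the covariance of $\mathbf y$ is a linear function of the source powers, and its matrix is the Khatri-Rao product $\mathbf A^*\odot\mathbf A$ [2].

Pal and Vaidyanathan [1] treated cross correlation as a bounded perturbation of this linear model. They showed that, for suitable $\mathbf A$ and small enough correlation, $S$ is found both by $\ell_0$ minimization [1, Theorems 1, 2 and Corollary 1] and by OMP [1, Theorem 4]. This paper proves both guarantees at full strength. They differ considerably in how much there is to simplify.

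The OMP guarantee has by far the longer proof once its citations are unfolded. It invokes a theorem of Cai and Wang [3], which combines Tropp's exact recovery condition [4] with an eigenvalue bound for the Gram matrix of the projected columns. The exact recovery condition is then verified through a Neumann series estimate from [4] and a coherence lemma whose proof is not given in [1]. Section IV replaces all of this by a direct argument that inverts no matrix and needs no lower bound on an eigenvalue.

Our starting point is the classical device of testing the residual against the column with the largest coefficient, as in Donoho, Elad and Temlyakov [5, Theorem 5.1] and Foucart and Rauhut [6, Theorem 5.14]. The usual estimate obtained in this way is too weak to give the constant in [1]. We observe that in the covariance model, only columns that have already been selected can interfere destructively, and the normal equations force their coefficients to be small. Related ideas occur in earlier work. Herzet, Drémeau and Soussen [7] exploit the projection onto selected columns to relax coherence conditions. Nguyen et al. [8] study the signs of the OMP coefficients, and Bruckstein, Elad and Zibulevsky [9] use non negativity to prove uniqueness of sparse solutions. To our knowledge, the one sided estimate in Section IV and the resulting proof of [1, Theorem 4] are new.

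For the $\ell_0$ guarantee we claim less. The proof in Section III is shorter than the one in [1], as it needs neither a contradiction nor a partition of the supports. It is, however, the stability argument of Babaie-Zadeh and Jutten [10, Theorem 4], which refines [5, Theorem 2.1], read one coordinate at a time. We have not found anything essentially simpler than that argument.

## II. The Covariance Model

Let $\mathbf A\in\mathbb C^{M\times N}$, $N>M$, have columns $\mathbf a_1,\dots,\mathbf a_N$, and let $s=|S|$ with $1\le s<N$. Write

$$p_i=\mathrm E|x_i|^2,\qquad \rho_{ij}=\mathrm E(x_ix_j^*).$$

Thus $p_i>0$ for $i\in S$ and $p_i=0$ otherwise. Put $p^{min}=\min_{i\in S}p_i$ and $\rho^{max}=\max_{i\ne j}|\rho_{ij}|$. For any matrix $\boldsymbol\Phi$, we denote by $\boldsymbol\Phi_T$ the submatrix of columns indexed by $T$.

*Definition 1:* The numbers $\sigma_k^{min}(\boldsymbol\Phi)$ and $\sigma_k^{max}(\boldsymbol\Phi)$ are the minimum and maximum of $\|\boldsymbol\Phi\mathbf h\|_2$ over unit vectors $\mathbf h$ with at most $k$ non zero entries.

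By the Rayleigh quotient, these agree with the extreme singular values of $k$-column submatrices used in [1].

Let $\mathbf B=\mathbf A^*\odot\mathbf A$, whose columns are $\mathbf b_i=\mathbf a_i^*\otimes\mathbf a_i=\mathrm{vec}(\mathbf a_i\mathbf a_i^H)$. Let $\mathbf Q$ be the $s\times s$ matrix with zero diagonal and off diagonal entries $\rho_{ij}$, $i,j\in S$. Then

$$\mathbf z\triangleq\mathrm{vec}\,\mathrm E(\mathbf y\mathbf y^H)=\mathbf B\mathbf p+\mathbf e,\qquad \mathbf e=\mathrm{vec}(\mathbf A_S\mathbf Q\mathbf A_S^H). \tag{2}$$

Multiplication by a matrix scales the Frobenius norm by at most the spectral norm of that matrix. This gives the bound [1, (24)]:

$$\|\mathbf e\|_2\le\|\mathbf A_S\|_2^2\,\|\mathbf Q\|_F\le\big(\sigma_s^{max}(\mathbf A)\big)^2\sqrt{s^2-s}\;\rho^{max}\triangleq\epsilon_0. \tag{3}$$

We write the conditions that [1] places on $p^{min}/\rho^{max}$ in terms of $\epsilon_0$, so that they also make sense when $\rho^{max}=0$.

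## III. Identifiability of the Support

We begin with an arbitrary matrix and then specialize to (2).

*Theorem 1:* Let $\mathbf w=\boldsymbol\Phi\mathbf u+\mathbf n$, where $\mathbf u$ has support $S$ and $\|\mathbf n\|_2\le\epsilon$. Put $\sigma=\sigma_{2s}^{min}(\boldsymbol\Phi)$, and suppose that $\sigma|u_i|>2\epsilon$ for all $i\in S$. Then every solution of

$$\min_{\mathbf r}\|\mathbf r\|_0\quad\text{subject to}\quad\|\mathbf w-\boldsymbol\Phi\mathbf r\|_2\le\epsilon \tag{4}$$

has support $S$. The same holds if the noise bound and the constraint are both strict.

*Proof:* Since $\mathbf u$ is feasible, a solution $\mathbf r$ has at most $s$ non zero entries, and $\mathbf u-\mathbf r$ has at most $2s$. Both $\boldsymbol\Phi\mathbf u$ and $\boldsymbol\Phi\mathbf r$ lie within $\epsilon$ of $\mathbf w$. Hence, for each $i\in S$,

$$\sigma|u_i-r_i|\le\sigma\|\mathbf u-\mathbf r\|_2\le\|\boldsymbol\Phi(\mathbf u-\mathbf r)\|_2\le2\epsilon<\sigma|u_i|.$$

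So $r_i\neq0$ for all $s$ indices in $S$, and $\mathbf r$ can have no other non zero entry. ■

This contains [1, Theorem 1]. The Kruskal rank hypothesis made there serves only to ensure that $\sigma>0$.

*Corollary 1 ([1, Theorem 2 and Corollary 1]):* In the model (2), suppose that $\mathrm{Krank}(\mathbf B)>2s$, $\|\mathbf e\|_2\le\epsilon$ and

$$p^{min}>\frac{2\epsilon}{\sigma_{2s}^{min}(\mathbf B)}.$$

Then every sparsest $\mathbf r$ with $\|\mathbf z-\mathbf B\mathbf r\|_2\le\epsilon$ has support $S$. In particular, if $\mathrm{Krank}(\mathbf B)>2s$, the choice $\epsilon=\epsilon_0$ succeeds whenever

$$p^{min}>2\sqrt{s^2-s}\;\frac{\big(\sigma_s^{max}(\mathbf A)\big)^2}{\sigma_{2s}^{min}(\mathbf B)}\;\rho^{max}.$$

*Proof:* Apply Theorem 1 to (2), and use (3) for the last statement. ■

## IV. Greedy Recovery Through Positivity

In this section the columns of $\mathbf A$ have unit norm. This is the standing convention of [3], [4], and [1, Theorem 4] inherits it. That theorem needs a normalization, because rescaling $\mathbf A$ makes all inner products small even when an active column is repeated outside $S$.

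OMP maintains an index set $T$, initially empty. Its residual is $\mathbf r=\mathbf P\mathbf z$, where $\mathbf P$ is the orthogonal projector onto the orthogonal complement of $\mathrm{span}\{\mathbf b_k:k\in T\}$. Given a tolerance $\epsilon$, it stops and returns $T$ if $\|\mathbf r\|_2\le\epsilon$. Otherwise it adds to $T$ an index $j$ that maximizes $|\mathbf b_j^H\mathbf r|$, with ties broken arbitrarily.

The only property of the Khatri-Rao product that we use is

$$g_{jk}\triangleq\mathbf b_j^H\mathbf b_k=|\mathbf a_j^H\mathbf a_k|^2\ge0,\qquad g_{kk}=1. \tag{5}$$

Let $\alpha$ and $\beta$ be any numbers such that

$$\sum_{k\in S\setminus\{i\}}g_{ik}\le\alpha\quad(i\in S),\qquad\sum_{k\in S}g_{jk}\le\beta\quad(j\notin S). \tag{6}$$

*Theorem 2:* In the model (2), let $\mathbf A$ have unit norm columns, let (6) hold, and let $\|\mathbf e\|_2\le\epsilon$. If

$$(1-\alpha^2-\beta)\,p^{min}>2\epsilon, \tag{7}$$

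then OMP with tolerance $\epsilon$ makes exactly $s$ selections and returns $S$.

*Proof:* Note that (7) forces $\alpha<1$. Suppose that the current set $T$ is a proper subset of $S$. Projection subtracts a combination of the selected columns, so we can write

$$\mathbf v\triangleq\mathbf P\mathbf B\mathbf p=\sum_{k\in S}c_k\mathbf b_k,\qquad c_k=p_k>0\ \text{ for }k\in S\setminus T.$$

Let $m=\max_{k\in S}|c_k|$, so that $m\ge p^{min}$. For $k\in T$, the equation $\mathbf b_k^H\mathbf v=0$ gives

$$|c_k|=\Big|\sum_{l\in S\setminus\{k\}}g_{kl}c_l\Big|\le\alpha m<m. \tag{8}$$

Hence $m=c_i$ for some $i\in S\setminus T$, and $\mathrm{Re}\,c_k\ge-\alpha m$ for every $k\in S$. Since the $g_{ik}$ are non negative,

$$\mathrm{Re}\,\mathbf b_i^H\mathbf v=m+\sum_{k\in S\setminus\{i\}}g_{ik}\,\mathrm{Re}\,c_k\ge(1-\alpha^2)m. \tag{9}$$

For $j\notin S$, (6) gives $|\mathbf b_j^H\mathbf v|\le\beta m$. The residual $\mathbf r=\mathbf v+\mathbf P\mathbf e$ lies within $\epsilon$ of $\mathbf v$, so by (7),

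$$|\mathbf b_i^H\mathbf r|\ge(1-\alpha^2)m-\epsilon>\beta m+\epsilon\ge|\mathbf b_j^H\mathbf r|\qquad(j\notin S). \tag{10}$$

In particular $\|\mathbf r\|_2\ge|\mathbf b_i^H\mathbf r|>\epsilon$, and OMP does not stop. The selected columns are orthogonal to $\mathbf r$, so (10) shows that the next index lies in $S\setminus T$.

After $s$ selections we therefore have $T=S$. Then $\mathbf r=\mathbf P\mathbf e$ has norm at most $\epsilon$, and OMP stops. ■

It remains to check that the hypotheses of [1] imply (7).

*Definition 2 ([4]):* The cumulative coherence $\mu_1(k)$ of $\mathbf A$ is the maximum of $\sum_{l\in U}|\mathbf a_j^H\mathbf a_l|$ over all sets $U$ of size $k$ and all $j\notin U$. It is non decreasing in $k$, and $\mu_1(0)=0$.

*Corollary 2 ([1, Theorem 4]):* In the model (2), let $\mathbf A$ have unit norm columns. Put $\alpha=\mu_1(s-1)^2$ and $\beta=\mu_1(s)^2$, and let $\lambda$ be the smallest eigenvalue of $\mathbf B_S^H\mathbf B_S$. If

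$$\mu_1(s)<\frac1{\sqrt2}\qquad\text{and}\qquad\lambda\,\frac{1-\alpha-\beta}{1-\alpha}\;p^{min}\ge2\epsilon_0, \tag{11}$$

then OMP with tolerance $\epsilon_0$ returns $S$.

*Proof:* A sum of squares of non negative numbers is at most the square of their sum, so these $\alpha$ and $\beta$ satisfy (6). We have $\alpha\le\beta<1/2$, and $\lambda\le1$ because $\mathbf B_S^H\mathbf B_S$ has unit diagonal. If $\alpha>0$, then

$$\lambda\,\frac{1-\alpha-\beta}{1-\alpha}\le1-\beta-\frac{\alpha\beta}{1-\alpha}<1-\beta-\alpha^2,$$

so (7) holds with $\epsilon=\epsilon_0$. If $\alpha=0$, then $s=1$, since $N>M$ unit vectors in $\mathbb C^M$ cannot be pairwise orthogonal. In that case $\epsilon_0=0$, and (7) holds again. By (3), Theorem 2 applies. ■

*Remarks:*

1) **Where positivity enters**: Call the factor multiplying $p^{min}$ in (7) or (11) the *margin*. Bounding the sum in (9) by absolute values, as in [5], [6], gives the margin $1-\alpha-\beta$. Section V shows that this can fall below the margin in (11), even with the best $\alpha$ and $\beta$ in (6). Positivity replaces $\alpha$ by $\alpha^2$. After this gain, the trivial bound $\lambda\le1$ is all that we need to know about $\lambda$.

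2) **A wider coherence range**: With $\alpha$ and $\beta$ as in Corollary 2, the margin in (7) is at least $1-\beta-\beta^2$. It is therefore positive whenever
$$\mu_1(s)<\sqrt{(\sqrt5-1)/2}\approx0.786,$$
compared with $1/\sqrt2\approx0.707$ in (11). Throughout this range OMP succeeds if $\rho^{max}/p^{min}$ is small enough.

3) **Number of sources**: If $\mu_1(s)<1$, any $s+1$ columns of $\mathbf A$ have a strictly diagonally dominant Gram matrix, and so $s<M$. Thus neither Corollary 2 nor the preceding remark covers more sources than sensors. Corollary 1 carries no such restriction.

## V. A Numerical Illustration

We compare the three margins on a family for which they have closed forms. Fix $t$ with $0.1\le t<0.5$. Choose unit vectors $\mathbf a_1,\dots,\mathbf a_5\in\mathbb C^5$ with

$$\mathbf a_1^H\mathbf a_2=\mathbf a_1^H\mathbf a_3=t,\qquad\mathbf a_4^H\mathbf a_5=2t,$$

and with all other pairs orthogonal. Such vectors exist because this Gram matrix is positive definite. To obtain a fat matrix, take the direct sum with $[\mathbf I\ \ \mathbf F]$, where $\mathbf F$ is the unitary DFT matrix of order $400$. Then $M=405$ and $N=805$.

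Let $S=\{1,2,3,4\}$. We have $\mu_1(3)=\mu_1(4)=2t$ and $\lambda=1-\sqrt2\,t^2$, and the best constants in (6) are $\alpha=2t^2$ and $\beta=4t^2$. Table I lists the margins. In each row, the admissible value of $\rho^{max}/p^{min}$ is the same multiple of the margin.

TABLE I
Margins for OMP (a dash means that no guarantee is obtained)

| Estimate | Margin | $t=0.10$ | $t=0.35$ | $t=0.45$ |
|---|---|---|---|---|
| Absolute values | $1-6t^2$ | 0.940 | 0.265 | – |
| Condition (11), from [1] | $(1-\sqrt2t^2)\frac{1-8t^2}{1-4t^2}$ | 0.945 | 0.032 | – |
| Theorem 2 | $1-4t^2-4t^4$ | 0.960 | 0.450 | 0.026 |

At $t=0.10$ the classical estimate does not reach the guarantee of [1], whereas Theorem 2 does. At $t=0.45$, Theorem 2 is the only one of the three that applies.

## VI. Conclusion

We have given self-contained proofs of both support recovery guarantees of [1]. The $\ell_0$ guarantee is an immediate coordinatewise consequence of a known stability estimate. The OMP guarantee, for unit norm steering vectors, does not need the general theory of greedy recovery in noise. The coefficients of unselected sources are positive, those of selected sources are small, and the Gram matrix has no negative entries. These three facts prove it under a weaker condition than the original one.

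## References

[1] P. Pal and P. P. Vaidyanathan, "Conditions for identifiability in sparse spatial spectrum sensing," *Proc. European Signal Processing Conference*, 2013.

[2] P. Pal and P. P. Vaidyanathan, "Correlation-aware techniques for sparse support recovery," *Proc. IEEE Statistical Signal Processing Workshop*, 2012.

[3] T. T. Cai and L. Wang, "Orthogonal matching pursuit for sparse signal recovery with noise," *IEEE Transactions on Information Theory*, vol. 57, no. 7, pp. 4680-4688, 2011.

[4] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Transactions on Information Theory*, vol. 50, no. 10, pp. 2231-2242, 2004.

[5] D. L. Donoho, M. Elad, and V. N. Temlyakov, "Stable recovery of sparse overcomplete representations in the presence of noise," *IEEE Transactions on Information Theory*, vol. 52, no. 1, pp. 6-18, 2006.

[6] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

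[7] C. Herzet, A. Drémeau, and C. Soussen, "Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay," arXiv:1401.7533, 2014.

[8] T. T. Nguyen, C. Soussen, J. Idier, and E.-H. Djermoune, "Sign preservation analysis of orthogonal greedy algorithms," preprint hal-01971697, 2019.

[9] A. M. Bruckstein, M. Elad, and M. Zibulevsky, "On the uniqueness of nonnegative sparse solutions to underdetermined systems of equations," *IEEE Transactions on Information Theory*, vol. 54, no. 11, pp. 4813-4820, 2008.

[10] M. Babaie-Zadeh and C. Jutten, "On the stable recovery of the sparsest overcomplete representations in presence of noise," arXiv:1006.0304, 2010.
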